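# With Free Moves, the Values of Partially Observable Stochastic Shortest-Path Games Are Exactly the Nonpositive Upper Semicomputable Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the approximation guarantee for partially observable stochastic shortest-path games (POSSPGs) can be extended. In these finite zero-sum games with rational data, a partially informed player maximizes the undiscounted total reward against a perfectly informed adversary. Depth-limited games approximate the value to any precision if every move outside the goal has a strictly negative reward and the uniform strategy has a finite value. We keep the second assumption, also allow *free moves* with reward zero, and obtain the following results: (1) truncated games still converge to the value from above, so the value is upper semicomputable, (2) conversely, every nonpositive upper semicomputable real is the value of such a game, and for reals in $[-1,0]$ a safety game with a bounded number of states suffices, (3) in one fixed safety game, the depth needed for precision $2^{-n}$ eventually exceeds every computable function of $n$, and (4) in the same game, the lower bounds of any sound algorithm stay a fixed distance below the value.

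## 1 Introduction

In the stochastic shortest-path problem [Bertsekas and Tsitsiklis, 1991], an agent pays for every transition until it reaches a goal. Tomášek *et al.* [2021] added both partial observability and a perfectly informed adversary, building on one-sided partially observable stochastic games [Horák *et al.*, 2017]. They showed that the value of the resulting POSSPG lies between the values of two depth-limited games, and that depth $O(1/\varepsilon)$ brings these within $\varepsilon$ of each other.

Their depth bound is inversely proportional to the smallest cost of a move, so it says nothing when some moves are free. This case contains *safety* objectives, where the only cost is a penalty for entering a bad state. They name reachability and safety objectives as future work.

Several negative results are known nearby. The maximal reachability probability of a POMDP cannot be approximated [Madani *et al.*, 2003], and related results hold for recursive games [Auger and Teytaud, 2012] and for costs of both signs [Chatterjee *et al.*, 2016]. In the POMDP reachability problem, finite plans approach the value from below. With nonpositive rewards, finite horizons approach it from above, so the difficulty is on the opposite side. Exact threshold problems are undecidable for safety and for several reward objectives [Latha *et al.*, 2026a; 2026b], but this alone does not exclude approximation, as discounted games show. On the positive side, almost-sure and positive winning are decidable for reachability and safety [Bertrand *et al.*, 2017]. With perfect information, safety values are definable over the reals and hence algebraic [Etessami and Yannakakis, 2008].

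An undecidability theorem concerns a family of games, and it is compatible with every single value being rational. We determine which numbers actually occur. For finite POSSPGs with rational data, nonpositive rewards and a uniform strategy of finite value, the values are *exactly* the nonpositive reals that can be effectively approached from above. Thus the convergence of the upper bound survives, and it is the only restriction on the value besides its sign. In particular, a single finite safety game has value $-\Omega$, where $\Omega$ is Chaitin's halting probability. We know of no earlier game in this class with an uncomputable value.

The construction has three layers. First, we build a game in which the adversary can erase a hidden mark without revealing a hidden bit, provided that the distribution of the mark is generated by a given linear recursion. Second, we use it to make the value at a family of beliefs record, exactly, membership in a computably enumerable set. Third, the agent announces the digits of a number and pays that number, while random audits punish announcements that are too small.

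We use several classical ideas. The adversary plays non-revealing strategies in the sense of Aumann and Maschler [1995]; see Fijalkow *et al.* [2020] for undecidability of related imitation problems. The agent's statistic is a betting supermartingale [Ville, 1939]. We separate beliefs by a quadratic score [Brier, 1950] and represent polynomials by matrix products in the standard way [Salomaa and Soittola, 1978]. The form of the main result is modelled on the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch [2010].

## 2 POSSPGs with Free Moves

A POSSPG is a tuple $G=\langle S,A_1,A_2,O,T,R,b_{\text{init}},S_G\rangle$. Throughout, all sets are finite and all probabilities and rewards are rational. The initial state is drawn from $b_{\text{init}}$. In each stage, players P1 and P2 simultaneously choose actions $a_1\in A_1$ and $a_2\in A_2$. P1 receives $R(s,a_1,a_2)$, and an observation $o$ and a new state $s'$ are drawn from $T(o,s'\mid s,a_1,a_2)$. P1 (she) sees only her own actions and the observations. P2 (he) sees the entire history. Goal states $s\in S_G$ are absorbing, have reward zero, and are announced to P1. The value is

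$$V^*=\sup_{\sigma_1}\inf_{\sigma_2}\ \mathbb E_{b_{\text{init}},\sigma_1,\sigma_2}\Big[\sum_{t\ge1}R(s^{(t-1)},a_1^{(t)},a_2^{(t)})\Big].$$

Tomášek *et al.* [2021] assume that (A1) all rewards outside $S_G$ are strictly negative and (A2) the uniform strategy of P1 has a finite value. A *POSSPG with free moves* satisfies (A2) and, in place of (A1), only $R\le0$. The payoff is unchanged, so a play that uses free moves forever is not penalized for missing the goal.

A *safety game* is the special case in which all rewards are zero except in one state $\mathsf{lose}$, which has reward $-1$ and leads to the goal. We call the probability of visiting $\mathsf{lose}$ the *risk*. The optimal risk is $-V^*$.

### 2.1 Depth-Limited Games

Let $V^*_{k+}$ be the value of the game that counts only the first $k$ rewards. Let $V_k^*$ be the value of the *$k$-cutoff game*, in which P1 must play uniformly after stage $k$. Clearly $V_k^*\le V^*\le V^*_{k+}$. Both bounds are rational and can be computed from $k$: the uniform continuation is a finite MDP for P2, and a finite game with perfect recall is solved by a linear program [Koller *et al.*, 1996].

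A real is *upper* (*lower*) *semicomputable* if it is the limit of a computable nonincreasing (nondecreasing) sequence of rationals. A real that is both is computable. The following fact is a standard compactness argument (cf. [Gimbert *et al.*, 2016]).

**Proposition 1.** *In a POSSPG with free moves, $V^*_{k+}$ is nonincreasing in $k$ and converges to $V^*$. Hence $V^*$ is upper semicomputable.*

*Proof.* Let $f_k(\sigma_1)$ be the total reward that $\sigma_1$ guarantees in the first $k$ stages. It is continuous on the compact space of behavioral strategies and nonincreasing in $k$. Put $\bar V=\lim_k V^*_{k+}\ge V^*$. The sets $\{f_k\ge\bar V\}$ are nonempty, closed and nested, so they have a common element. By monotone convergence, it guarantees $\bar V$ in the infinite game. □

For the converse we use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [Matiyasevich, 1993]. There is an integer polynomial $U(e,N,x_1,\dots,x_q)$ such that every computably enumerable (c.e.) subset of $\mathbb N$ equals $\{N:\exists x\in\mathbb N^q\ U(e,N,x)=0\}$ for some $e\in\mathbb N$.

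## 3 Games with a Prescribed Value

The game has an opening (Section 3.3), an erasure phase (Section 3.1) and a final bet (Section 3.2). P1 always observes which phase she is in.

We list only the legal moves. An unlisted action of P2 acts as a fixed listed one. An unlisted action of P1 leads to $\mathsf{lose}$. Such an action never helps her, so we assume that she avoids it.

### 3.1 Erasure Game

The parameters are finite sets $C\subseteq I$, a finite alphabet $\Sigma$, matrices $B_a\in\mathbb Q^{I\times I}$ for $a\in\Sigma$, and a vector $\eta\in\mathbb Q^I$. We require two properties.

- The vector $\eta$ and every column of every $B_a$ have $\ell_1$-norm at most $1/4$.
- There is a letter ${\downarrow}\in\Sigma$ such that $B_\downarrow$ is $1/4$ times the projection onto the coordinates in $C$.

For $w=a_1\cdots a_n$, let $B_w=B_{a_1}\cdots B_{a_n}$, and let $Y(w)$ be the restriction of $B_w\eta$ to $C$.

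The set of *tokens* is $\mathcal K=\{+i,-i:i\in I\}\cup\{\mathsf f\}$, where $\mathsf f$ is called *fuel*. For $x\in\mathbb R^I$ and $\varphi\ge0$, we write $[x,\varphi]$ for the vector indexed by $\mathcal K$ with entry $\max(\pm x_i,0)$ at $\pm i$ and entry $\varphi$ at $\mathsf f$.

A state consists of three components, all hidden from P1:

- a *side* $\theta\in\{1,2\}$, which never changes;
- a *mark* $m\in C\cup\{\mathsf f,\circ\}$, where $\circ$ is the blank mark;
- a *role* in $\{\mathsf{rest},\mathsf{hold},\mathsf{gen}\}\cup\mathcal K$, initially $\mathsf{rest}$.

The only legal action of P1 is to wait. The moves of P2 are as follows, with $h\in\{1,2\}$, $a\in\Sigma$, $i\in I$ and $\kappa\in\mathcal K$. Only $\mathsf{cash}$ and $\mathsf{drop}$ change the mark.

| Role | Move | Observation | Result |
|---|---|---|---|
| $\mathsf{rest}$ | $\mathsf{open}(h)$ | $\triangleright_h$ | role $\mathsf{hold}$ if $\theta=h$, otherwise $\mathsf{gen}$ |
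| $\mathsf{rest}$, $m\ne\circ$ | $\mathsf{cash}$ | $\triangleright_\theta$ | mark $\circ$; role $+m$ if $m\in C$, role $\mathsf f$ if $m=\mathsf f$ |
| $\mathsf{rest}$, $m=\mathsf f$ | $\mathsf{drop}$ | $\triangleright_\theta$ | mark $\circ$; role $\mathsf{hold}$ |
| $\mathsf{rest}$ | $\mathsf{call}$ | $\mathsf{call}$ | the phase ends |
| token $\kappa$ | forced | $\kappa$ | role $\mathsf{rest}$ |
| $\mathsf{hold}$ | $\mathsf{say}(a)$ | $a$ | role $\mathsf{gen}$ |
| $\mathsf{gen}$ | $\mathsf{say}(a)$ | $a$ | role $\mathsf{hold}$ |
| $\mathsf{hold}$ or $\mathsf{gen}$ | $\mathsf{stop}$ | $\#$ | role $\mathsf{rest}$ |
| $\mathsf{hold}$ | $\mathsf{noise}(i)$ | $+i$ or $-i$, equally likely | role $\mathsf{rest}$ |
| $\mathsf{gen}$ | $\mathsf{forge}(a,\kappa)$ or $\mathsf{close}$ | random | see below |

Each move in the last row has a weight vector $\gamma$:

$$\mathsf{forge}(a,\pm j):\ [\pm B_ae_j,\,1],\qquad \mathsf{forge}(a,\mathsf f):\ [0,\,1/8],\qquad \mathsf{close}:\ [\eta,\,1],$$

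where $e_j$ is the $j$-th unit vector. The outcome "observation $\kappa'$, role $\mathsf{rest}$" has weight $\gamma(\kappa')$. The move $\mathsf{forge}(a,\kappa)$ has one more outcome, "observation $a$, role $\kappa$", with weight 1. Outcomes are drawn with probabilities proportional to their weights.

A *round* lasts from one visit to $\mathsf{rest}$ until the next. After the observations $\triangleright_hw$ of a round, we call side $h$ the *holder* if $|w|$ is even, and side $3-h$ the holder if $|w|$ is odd. The other side is the *generator*. By induction, the role is $\mathsf{hold}$ or a token if $\theta$ is the holder, and it is $\mathsf{gen}$ otherwise.

Informally, erasing a mark in $C$ creates a token, which must then be shown. This betrays $\theta$ unless the other side would have shown the same token with the same probability. Forging it creates a new token, and the chain continues until $\mathsf{close}$ ends it.

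We now prove that (1) P1 can protect any small valuation of the marks that is nonnegative on all vectors $Y(w)$, and (2) P2 can erase marks distributed as some $Y(w)$ without revealing $\theta$. Both claims need enough fuel.

**Proposition 2.** *Let $v$ be a real function on marks with $v(\circ)=0$, and let $z$ be its restriction to $C$. Suppose that*

$$\|z\|_\infty\le\tfrac12,\qquad \|z\|_\infty^2\le v(\mathsf f)\le1,\qquad \langle z,Y(w)\rangle\ge0\ \text{ for all }w\in\Sigma^*.$$

*Then there are positive functions $L_1,L_2$ of the observations, with $L_1L_2=1$, such that for every initial state $(\theta,m,\mathsf{rest})$ and every strategy of P2,*

$$\mathbb E\big[\mathbf 1_{\{\text{P2 calls}\}}\,L_\theta\,(1+v(m'))\big]\le1+v(m).$$

*Here $L_\theta$ and the mark $m'$ are taken at the time of the call.*

*Proof.* Extend $z$ by zeros to a row vector on $I$. Define

$$z_w=zB_w,\qquad \zeta_w(\pm i)=\pm z_w(i),\qquad \zeta_w(\mathsf f)=16^{-|w|}v(\mathsf f).$$

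The bound on the columns gives $\|z_w\|_\infty\le4^{-|w|}\|z\|_\infty$. Hence $\|z_w\|_\infty\le1/2$ and $\|z_w\|_\infty^2\le\zeta_w(\mathsf f)\le1$.

Start with $L_1=L_2=1$. When the observations $\triangleright_hw$ are followed by a token $\kappa$, multiply the holder's number by $1+\zeta_w(\kappa)$ and divide the generator's number by the same factor. Make no other updates.

Let $\Phi=L_\theta(1+v(m))$, where $m$ is the current mark. If the current role is a token $\kappa$ and the round has shown $\triangleright_hw$, multiply $\Phi$ by the further factor $1+\zeta_w(\kappa)$. We show that no move increases $\Phi$ in expectation.

The moves $\mathsf{open}$, $\mathsf{say}$, $\mathsf{stop}$ and $\mathsf{call}$ leave $\Phi$ unchanged. So does $\mathsf{cash}$, because the stake $\zeta$ of the new token at the empty word is $v(m)$. So does showing a held token, by the update rule. The move $\mathsf{drop}$ does not increase $\Phi$, since $v(\mathsf f)\ge0$. The move $\mathsf{noise}$ preserves its mean, since $\zeta_w(+i)=-\zeta_w(-i)$.

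For the two remaining moves, $\theta$ is the generator. Put

$$\Delta_w(\gamma)=\sum_{\kappa}\gamma(\kappa)\Big(\frac1{1+\zeta_w(\kappa)}-1\Big).$$

We have $\frac1{1+t}-1\le-t+2t^2$ for $t\ge-1/2$, and $\frac1{1+t}-1\le-t/2$ for $t\in[0,1]$. Therefore, whenever $\|x\|_1\le1/4$,

$$\Delta_w([x,1])\le-\langle z_w,x\rangle+\tfrac12\|z_w\|_\infty^2-\tfrac12\zeta_w(\mathsf f)\le-\langle z_w,x\rangle. \tag{1}$$

Under $\mathsf{forge}(a,\kappa)$ with weight vector $\gamma$, the expected change of $\Phi$ is a positive multiple of $\Delta_w(\gamma)+\zeta_{wa}(\kappa)$. For $\kappa=\pm j$, this is at most zero by (1), because $\langle z_w,\pm B_ae_j\rangle=\zeta_{wa}(\pm j)$. For $\kappa=\mathsf f$, it is at most $-\zeta_w(\mathsf f)/16+\zeta_{wa}(\mathsf f)=0$.

Under $\mathsf{close}$, the expected change is a positive multiple of $\Delta_w([\eta,1])$. By (1), this is at most $-\langle z,Y(w)\rangle\le0$.

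Thus $\Phi$, stopped at the call, is a nonnegative supermartingale. Fatou's lemma gives the claim. □

Inequality (1) explains the fuel. It pays for the second-order loss of the multiplicative updates, so the recursion for $z_w$ can be exactly linear.

**Proposition 3.** *Let $b$ be a distribution on marks. Suppose that its restriction $b|_C$ is nonzero and is a positive multiple of $Y(w')$ for some word $w'$, and that $b(\mathsf f)\ge9\,\|b|_C\|_1$. Let $\theta$ be uniform and let the initial mark be drawn independently from $b$. Then for every $\varepsilon>0$, P2 has a strategy that calls after a fixed number of rounds, such that the observations are independent of $\theta$ and the final mark is $\circ$ with probability at least $1-\varepsilon$.*

*Proof.* We first compute how many tokens of each kind P2 needs. Take $\ell\ge1$ and write ${\downarrow}^\ell w'=a_1\cdots a_n$. For a scale $\mu>0$, define backwards

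$$y_n=\mu\eta,\quad \varphi_n=\mu,\qquad y_{t-1}=B_{a_t}y_t,\quad \varphi_{t-1}=\|y_t\|_1+\varphi_t/8 .$$

Then $y_0=\mu4^{-\ell}Y(w')$, extended by zeros, and $y_t=4^ty_0$ for $t<\ell$. Hence

$$\varphi_0=\sum_{t=1}^n8^{1-t}\|y_t\|_1+8^{-n}\mu\ \le\ 8\|y_0\|_1+\mu\,8^{-\ell}c(w'),$$

where $c(w')$ does not depend on $\ell$ or $\mu$. Fix $\ell$ so large that $\varphi_0\le9\|y_0\|_1$. Then fix $\mu$ so that $y_0=b|_C$. In particular, $\varphi_0\le b(\mathsf f)$. Put $\tau_t=[y_t,\varphi_t]$.

For $t<n$, let $\gamma_t$ be the sum over $\kappa$ of $\tau_{t+1}(\kappa)$ times the weight vector of $\mathsf{forge}(a_{t+1},\kappa)$. Let $\gamma_n=\mu[\eta,1]$. The recursions give, for every $t\le n$,

$$\gamma_t(\mathsf f)=\varphi_t,\qquad \gamma_t(+i)-\gamma_t(-i)=y_t(i).$$

With $\nu_t(i)=\min\{\gamma_t(+i),\gamma_t(-i)\}$, this means

$$\gamma_t(\mathsf f)=\tau_t(\mathsf f),\qquad \gamma_t(\pm i)=\tau_t(\pm i)+\nu_t(i). \tag{2}$$

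We now define the strategy. P2 uses $h=1$ and $h=2$ in alternate rounds. He maintains the following invariant at the start of each round: given $\theta$ and the earlier observations, each mark $m\ne\circ$ has probability $p_\theta\,b(m)$, for a number $p_\theta$ that does not depend on $m$. Initially $p_\theta=1$, and always $p_\theta\le1/b(\mathsf f)$. Fix a small $\delta>0$ and put $\lambda=\delta p_h$. All probabilities below are conditional on $\theta$ and the earlier observations.

If $\theta=h$ and $m\ne\circ$, then P2 erases the mark with probability $\delta$. To erase a mark in $C$, he plays $\mathsf{cash}$. To erase $\mathsf f$, he plays $\mathsf{cash}$ with probability $\varphi_0/b(\mathsf f)$ and $\mathsf{drop}$ otherwise. In all other cases he plays $\mathsf{open}(h)$. On side $h$, token $\kappa$ is therefore created with probability $\lambda\tau_0(\kappa)$.

Unless he has cashed, P2 says $a_1,\dots,a_n$ and stops, with at most one deviation. He selects the deviation at the start of the round, independently of the mark. Say that a move is selected *at rate* $x$ if it is selected with probability $x$ times its total weight. Each of its outcomes then has probability $x$ times its own weight. The deviations after $t$ letters are as follows.

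- If $\theta$ is the generator and $t<n$, he selects $\mathsf{forge}(a_{t+1},\kappa)$ at rate $\lambda\tau_{t+1}(\kappa)$, for each $\kappa$.
- If $\theta$ is the generator and $t=n$, he selects $\mathsf{close}$ at rate $\lambda\mu$.
- If $\theta$ is the holder, he selects $\mathsf{noise}(i)$ with probability $2\lambda\nu_t(i)$, for each $i$.

These probabilities sum to $O(\delta)$, uniformly over all rounds, and he cashes with probability at most $\delta$. For a sufficiently small fixed $\delta$, he can thus realize them: conditionally on not cashing, he uses the listed probabilities divided by the probability of not cashing.

Consider the observation sequence $\triangleright_ha_1\cdots a_t\kappa$. If $\theta$ is the generator after $t$ letters, its probability is $\lambda\gamma_t(\kappa)$. If $\theta$ is the holder, held tokens contribute $\lambda\tau_t(\kappa)$, and noise contributes $\lambda\nu_t(i)$ when $\kappa=\pm i$. By (2), the two probabilities agree. The only other possible sequence is $\triangleright_ha_1\cdots a_n\#$, so its probabilities agree too. Hence the round reveals nothing about $\theta$.

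The invariant is preserved. All nonblank marks survive the round with the same probability, and given survival, the observations do not depend on the mark. After $2N$ rounds, the mark is nonblank with probability at most $(1-\delta)^N$. P2 takes $N$ large and then calls. □

### 3.2 Audit Game

Let $D=\{0,\dots,161\}$ be the set of *digits*, and fix a c.e. set $H\subseteq D^*$. We choose the parameters of the erasure game and add a final bet, so that the optimal risk at a belief $b_u$ tells whether $u\in H$.

A *sampler* is a hidden register that starts empty and reads digits. While it is empty, it stores the current digit with probability $2/3$. After reading $u\in D^*$, it contains $a$ with probability

$$\phi_a(u)=\sum_{t:\,u_t=a}2\cdot3^{-t}.$$

Two independent samplers contain the same digit with probability $\|\phi(u)\|_2^2$. They are both empty with probability $9^{-|u|}$.

Let $C=D\cup\{\mathsf{one},\mathsf{sq},\mathsf{gap}\}$ and define two vectors on $C$:

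| | $a\in D$ | $\mathsf{one}$ | $\mathsf{sq}$ | $\mathsf{gap}$ |
|---|---|---|---|---|
| $d(u)$ | $\phi_a(u)$ | $1$ | $\lVert\phi(u)\rVert_2^2$ | $9^{-\lvert u\rvert}$ |
| $d^*(u)$ | $-2\phi_a(u)$ | $\lVert\phi(u)\rVert_2^2$ | $1$ | $-1/9$ |

Note that $d(u)\ge0$, $\|d(u)\|_1\le4$ and $\|d^*(u)\|_\infty\le2$. Moreover,

$$\langle d(u),d^*(u')\rangle=\|\phi(u)-\phi(u')\|_2^2-9^{-|u|-1}\quad\begin{cases}=-9^{-|u|-1}&\text{if }u'=u,\\ \ge0&\text{if }u'\ne u.\end{cases} \tag{3}$$

To see the inequality, let $t\le|u|+1$ be the first position at which the words differ or one of them has ended. One word has a digit $a$ at position $t$ and the other does not. So the coordinates $\phi_a$ differ by at least $2\cdot3^{-t}-\sum_{t'>t}2\cdot3^{-t'}=3^{-t}\ge 3^{-|u|-1}$.

**Proposition 4.** *There are parameters $I,\Sigma,(B_a),\eta$ for the erasure game, with $|I|$ and $|\Sigma|$ independent of $H$, such that:*

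1. *if $u\in H$, then $d(u)$ is a positive multiple of $Y(w)$ for some $w$;*
2. *if $u\notin H$, then $\langle d^*(u),Y(w)\rangle\ge0$ for every $w\in\Sigma^*$.*

*Proof.* Number the words bijectively by $N(\text{empty word})=0$ and $N(au)=162N(u)+a+1$. Choose $e$ such that $u\in H$ if and only if $U(e,N(u),x)=0$ for some $x\in\mathbb N^q$.

Let $\Sigma_0$ consist of the digits and $q$ new letters. For $w\in\Sigma_0^*$, let $u(w)$ be its subsequence of digits, and let $x(w)\in\mathbb N^q$ count the new letters. Put

$$o(w)=d(u(w))+U\big(e,N(u(w)),x(w)\big)^2\,e_{\mathsf{sq}}.$$

The entries of $o(w)$ are polynomials in the quantities $\phi(u(w))$, $9^{-|u(w)|}$, $N(u(w))$ and $x(w)$. Their degrees have a bound that does not depend on $e$. Prepending a letter to $w$ changes these quantities by a rational affine map; for example, $\phi(au)=\frac23e_a+\frac13\phi(u)$.

Let $\psi(w)\in\mathbb Q^J$ list all monomials in these quantities up to the degree bound, including the constant 1. Then $\psi(aw)=P_a\psi(w)$ and $o(w)=Q\psi(w)$ for rational matrices $P_a$ and $Q$.

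Take $I=C\sqcup J$ and $\Sigma=\Sigma_0\cup\{\downarrow\}$. For $a\in\Sigma_0$, let $B_a$ be the map $(y,\psi)\mapsto(QP_a\psi,P_a\psi)$. Let $\eta$ be the pair $(o,\psi)$ at the empty word. Multiply each of these by a positive rational so that the norm bounds hold.

If $w={\downarrow}^\ell w'$ with $\ell\ge0$ and $w'\in\Sigma_0^*$, then $Y(w)$ is a positive multiple of $o(w')$. Every other word contains a factor $a{\downarrow}$ with $a\in\Sigma_0$. Since $B_aB_\downarrow=0$, such a word has $Y(w)=0$.

For claim 1, choose $w'$ with $u(w')=u$ such that $x(w')$ solves the equation. Then $o(w')=d(u)$.

For claim 2, we have $\langle d^*(u),o(w')\rangle=\langle d(u(w')),d^*(u)\rangle+U^2$, with $U$ evaluated at $w'$. If $u(w')\ne u$, this is nonnegative by (3). If $u(w')=u$, then $U$ is a nonzero integer because $u\notin H$. The sum is then at least $1-1/9$. □

Put $\sigma=1/2592$ and $s_u=\sigma9^{-|u|}$. Define a distribution $b_u$ on marks and a valuation $v_u$ of marks:

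| | on $C$ | $\mathsf f$ | $\circ$ |
|---|---|---|---|
| $b_u$ | $d(u)/40$ | $36/40$ | remaining mass |
| $v_u$ | $s_u\,d^*(u)$ | $4s_u^2$ | $0$ |

Since $9^{-|u|-1}=288s_u$, Equation (3) gives

$$\langle b_u,v_u\rangle=\frac{-288s_u^2+144s_u^2}{40}=-4g\cdot81^{-|u|},\qquad \langle b_u,v_{u'}\rangle\ge0\ \text{ for }u'\ne u, \tag{4}$$

where $g=\frac9{10}\sigma^2$.

**Final bet.** After the call, P2 makes no further choices, and P1 guesses $\theta$. A correct guess leads to the goal. After a wrong guess, she names digits one at a time and may finish with the action $\mathsf{end}$. She observes only whether play continues.

Four fresh samplers $X_1,\dots,X_4$ read her digits. As soon as $X_1$ or $X_2$ stores a digit, a fair coin decides between $\mathsf{lose}$ and the goal. If she plays $\mathsf{end}$ before that, she loses with probability $(1+\xi)/2$ and otherwise reaches the goal. The number $\xi$ depends on the mark:

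| Mark | $\xi$ |
|---|---|
| $a\in D$ | $-2\sigma\cdot\mathbf 1[X_3=a]$ |
| $\mathsf{one}$ | $\sigma\cdot\mathbf 1[X_3\text{ and }X_4\text{ contain the same digit}]$ |
| $\mathsf{sq}$ | $\sigma$ |
| $\mathsf{gap}$ | $-\sigma/9$ |
| $\mathsf f$ | $4\sigma^2\cdot\mathbf 1[X_3\text{ and }X_4\text{ are empty}]$ |
| $\circ$ | $0$ |

The samplers $X_1,X_2$ stay empty on $u'$ with probability $9^{-|u'|}$. So naming $u'$ and then $\mathsf{end}$ has risk $\frac12(1+v_{u'}(m))$ when the mark is $m$. Naming digits forever has risk $\frac12$.

The *audit game* is the erasure game of Proposition 4 followed by the final bet. Let $\rho(u)$ be its optimal risk when $\theta$ is uniform and the mark is drawn independently from $b_u$.

**Proposition 5.** *We have $\rho(u)=\frac14$ if $u\in H$, and $\rho(u)=\frac14-g\cdot81^{-|u|}$ if $u\notin H$. In both cases P1 has a strategy that guarantees $\rho(u)$, and P2 can enforce risk at least $\rho(u)-\varepsilon$ against all strategies of P1, for every $\varepsilon>0$.*

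*Proof.* Let $u\notin H$, and suppose that P2 calls immediately. A pure strategy of P1 consists of a guess and a word. The guess is wrong with probability $1/2$, independently of the mark. Her risk is therefore $\frac14(1+\langle b_u,v_{u'}\rangle)$ for a finite word $u'$, and $\frac14$ for an infinite word. By (4), it is at least $\frac14-g\cdot81^{-|u|}$.

Conversely, $v_u$ satisfies the assumptions of Proposition 2. Indeed, $\|s_ud^*(u)\|_\infty\le2s_u\le1/2$ and $v_u(\mathsf f)=4s_u^2\le1$, and the sign condition is claim 2 of Proposition 4. At the call, P1 guesses side 1 with probability $L_2/(L_1+L_2)$, and side 2 otherwise. She is wrong with probability $L_\theta/(L_1+L_2)$, which is at most $L_\theta/2$ because $L_1L_2=1$. She then names $u$ and ends. She cannot lose unless P2 calls, so her risk is at most

$$\tfrac14\,\mathbb E\big[\mathbf 1_{\{\text{P2 calls}\}}L_\theta(1+v_u(m'))\big]\le\tfrac14(1+\langle b_u,v_u\rangle)=\tfrac14-g\cdot81^{-|u|}.$$

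Now let $u\in H$. P1 guarantees $\frac14$ by guessing uniformly and naming digits forever. Proposition 3 applies to $b_u$, by claim 1 of Proposition 4 and because $9\|d(u)\|_1\le36$. Under the resulting strategy of P2, every guess is wrong with probability $1/2$. With probability at least $1/2-\varepsilon$, the guess is wrong and the mark is blank. In that case every word has risk $1/2$. The total risk is at least $\frac14-\frac\varepsilon2$. □

### 3.3 Prescribing the Value

We now combine the audits. The penalty in Proposition 5 shrinks by a factor of 81 per digit, and the probability of an audit will halve per digit. This is why we use base $162$.

**Theorem 1.** *For every lower semicomputable $x\in[0,1]$, there is a safety game with rational data and $V^*=-x$. Its numbers of states, actions and observations are bounded by a constant independent of $x$. In this game, the uniform strategy of P1 reaches the goal in bounded expected time against every strategy of P2.*

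*Proof.* We first realize the risk $c_0+cy$ for an arbitrary lower semicomputable $y\in[0,1]$, where

$$c=\frac g{g+162},\qquad c_0=(1-c)\Big(\frac14-\frac g{161}\Big).$$

These rational constants do not depend on $y$. They satisfy $c_0\ge0$ and $c_0+c\le1$.

For a finite or infinite digit sequence $u$, put $r(u)=\sum_tu_t162^{-t}$. The set

$$H=\{u\in D^*:\ r(u)+162^{-|u|}<y\}$$

is c.e., because $y$ is lower semicomputable. We use the audit game for this $H$.

In the opening, P1 names one digit per stage and P2 has no choices. The game starts in one of two hidden branches. Both show the observation $\mathsf{next}$ for as long as the opening continues.

- The *payment branch* has probability $c$. After digit $a$, P1 loses with probability $a/162$ and reaches the goal with probability $(161-a)/162$. Otherwise the branch continues. An infinite sequence $u$ therefore has risk $r(u)$ in this branch.
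- The *audit branch* has probability $1-c$. Two samplers read the digits. After each digit, with probability $1/2$, the audit game starts and P1 is told so. The side $\theta$ is drawn uniformly and independently.

The mark at the start of the audit is $\mathsf f$ with probability $36/40$. Each of the following four rules is used with probability $1/40$:

1. the mark is $\mathsf{one}$;
2. the mark is the content of the first sampler, or $\circ$ if it is empty;
3. the mark is $\mathsf{sq}$ if both samplers contain the same digit, and $\circ$ otherwise;
4. the mark is $\mathsf{gap}$ if both samplers are empty, and $\circ$ otherwise.

After the digits $u_1\cdots u_n$, the mark thus has distribution $b_{u_1\cdots u_n}$.

A strategy of P1 in the opening amounts to a random infinite sequence $u$, namely the digits she would name if she kept seeing $\mathsf{next}$. This sequence is independent of the chance moves. P2 knows the digits named so far, so he can use the strategy of Proposition 5 in each audit. It follows that the optimal risk is $\inf_uF(u)$, where

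$$F(u)=c\,r(u)+(1-c)\sum_{n\ge1}2^{-n}\rho(u_1\cdots u_n).$$

By Proposition 5 and the identity $(1-c)g=162c$,

$$F(u)=c_0+c\Big(r(u)+\sum_{n:\ u_1\cdots u_n\in H}162^{1-n}\Big). \tag{5}$$

If $u$ is an expansion of $y$, none of its prefixes belongs to $H$, so $F(u)=c_0+cy$. If $r(u)\ge y$, then clearly $F(u)\ge c_0+cy$.

It remains to consider $r(u)<y$. Take the least $n\ge1$ with $162^{-n}<y-r(u)$. Then $u_1\cdots u_n\in H$. By minimality of $n$, and since $y-r(u)\le1$, we also have $162^{1-n}\ge y-r(u)$. So (5) again gives $F(u)\ge c_0+cy$. The optimal risk is exactly $c_0+cy$.

We now rescale. The cases $x\in\{0,1\}$ are trivial, so let $0<x<1$. Choose rationals $\beta$ and $\alpha$ with

$$0<\beta\le\min\{x,1-x\},\qquad x-\beta(c_0+c)\le\alpha\le x-\beta c_0.$$

Then $\alpha\ge0$ and $\alpha+\beta\le1$. The number $y$ defined by $x=\alpha+\beta(c_0+cy)$ lies in $[0,1]$ and is lower semicomputable. Start in $\mathsf{lose}$ with probability $\alpha$, in the game for $y$ with probability $\beta$, and in the goal otherwise. The optimal risk is $x$.

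The size of the game depends only on $|I|$ and $|\Sigma|$, which are independent of $H$ by Proposition 4. Finally, in every state other than $\mathsf{lose}$ and the goal, P1 has an unlisted action. The uniform strategy therefore enters $\mathsf{lose}$ with probability at least $1/|A_1|$ in each such stage, and reaches the goal in bounded expected time. □

**Corollary 1.** *A real number is the value of a POSSPG with free moves and rational data if and only if it is nonpositive and upper semicomputable.*

*Proof.* Necessity follows from $R\le0$ and Proposition 1. Conversely, let $V\le0$ be upper semicomputable, and choose a positive integer $M\ge-V$. Apply Theorem 1 to $-V/M$, and change the reward of $\mathsf{lose}$ to $-M$. □

## 4 Consequences for Algorithms

Chaitin's number $\Omega\in(0,1)$ is lower semicomputable and Martin-Löf random [Chaitin, 1975]. By Solovay's characterization of randomness, it lies in only finitely many members of any computably enumerated sequence of rational intervals with finite total length [Downey and Hirschfeldt, 2010]. In particular, it is not computable.

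Let $G_\Omega$ be a safety game with $V^*=-\Omega$, as given by Theorem 1. The next two corollaries concern this one game. They therefore also apply to algorithms designed specifically for it.

### 4.1 Depth Limits and Discounting

Under (A1) and (A2), depth $O(2^n)$ suffices for precision $2^{-n}$ in a fixed game [Tomášek *et al.*, 2021]. With free moves, no computable bound can replace this one.

**Corollary 2.** *The following hold in $G_\Omega$.*

1. *Every algorithm, on input $n$, outputs a rational within $2^{1-n}$ of $V^*$ for only finitely many $n$.*
2. *For every computable $K:\mathbb N\to\mathbb N$, we have $V^*_{K(n)+}-V^*>2^{-n}$ for all large $n$.*
3. *For every computable sequence of rational discount factors $\gamma_n\in(0,1)$, the $\gamma_n$-discounted value differs from $V^*$ by more than $2^{-n}$ for all large $n$.*

*Proof.* The intervals of radius $2^{1-n}$ around the outputs of an algorithm can be enumerated and have finite total length. This proves claim 1. Claim 2 follows because $V^*_{K(n)+}\ge V^*$ can be computed from $n$. Claim 3 follows because the $\gamma_n$-discounted value can be computed within $2^{-n}$ by truncation. □

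### 4.2 Lower Bounds and Memory

Heuristic search value iteration stops when its upper and lower bounds are close. By Proposition 1, upper bounds can be made to converge. In $G_\Omega$, no choice of computable lower bounds converges.

Call a strategy of P1 *finite-state* if it has finitely many memory states, rational action probabilities, and a deterministic memory update based on her last action and observation.

**Corollary 3.** *In $G_\Omega$, every c.e. set of rational lower bounds on $V^*$ has supremum strictly below $V^*$. In particular, there is $\varepsilon_0>0$ such that $V_k^*\le V^*-\varepsilon_0$ for all $k$, and no finite-state strategy of P1 guarantees more than $V^*-\varepsilon_0$.*

*Proof.* If the supremum were $V^*$, then $V^*$ would be lower semicomputable. By Proposition 1 it would be computable, a contradiction.

The numbers $V_k^*$ form such a set. So do the guarantees of the finite-state strategies. Indeed, P2 can track the memory state, so each guarantee is the rational, computable value of a finite MDP. □

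## 5 Conclusion

We have characterized the values of finite POSSPGs with rational data when moves may be free and the uniform strategy has a finite value. They are exactly the nonpositive upper semicomputable reals, and safety games of bounded size attain all such values in $[-1,0]$. Strictly positive costs therefore cannot be relaxed to nonnegative costs in the guarantee of Tomášek *et al.* [2021]. No algorithm that approximates the value to arbitrary precision can cover all safety games of this model.

Our games are large, although their size is bounded, and they rely on endless free play being costless. We make no claim about the variant in which P1 must also reach the goal almost surely. It remains open how few states suffice for an uncomputable value, and which restrictions on the free moves make the value computable again.
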